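# Deep Gaussian Processes and the Log-Log Law of Effective Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the effective depth of deep Matérn Gaussian processes, in which each layer sets the local length scale of the next through a stochastic partial differential equation. Dunlop, Girolami, Stuart and Teckentrup proved that a simplified version of this hierarchy forgets its first layer. Their argument requires equivalent transition laws, and leaves open the singular case, to which the Matérn model belongs. For smooth bounded links, dimension $d\le3$ and every even order $\alpha$, we prove that the hierarchy has a unique infinite-depth limit, which it approaches exponentially fast in Wasserstein distance. For monotone links such as the logistic, it does not converge in total variation: priors of distinct depths are mutually singular. When only $N$ measurements of the last layer are available, the total variation distance to the limit falls from one to zero at depth $(1+o(1))\log\log N/\log(2\alpha/d)$. In the single case $(\alpha,d)=(2,3)$ we obtain the order $\log\log N$ but not the constant.

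## 1. Introduction

The description of random fields through differential equations goes back to Whittle [21], who obtained what is now called a Matérn field by driving an elliptic equation with white noise. Lindgren, Rue and Lindström [15] turned this description into a general computational method. A stationary field has a single length scale, however, and is a poor prior for a function that is flat in one region and oscillates in another. One remedy is to let the length scale vary in space and to give it a Gaussian process prior of its own [17, 18]. Repeating this step produces a *deep Gaussian process* [5, 7], a relative of the compositional models of Damianou and Lawrence [4].

It is then natural to ask how many layers make a difference. Duvenaud et al. [6] found that very deep compositions degenerate, and Kozdoba and Mannor [13] recently established a sharp threshold and a non-Gaussian limit for compositional models. In *How deep are deep Gaussian processes?*, Dunlop et al. [5] viewed the layers as a Markov chain and identified effective depth with mixing time. For layers with precision operator $\mathsf P+F(u)$, where $\mathsf P$ is fixed and $u$ is the previous layer, they proved geometric ergodicity in total variation. They pointed out that the proof depends on the equivalence of the transition laws, and that singular laws would require another metric [5, Section 3.3]. The Matérn construction, which they use in their experiments, has singular transition laws. To our knowledge, neither its convergence nor the dependence of its effective depth on the amount of data has been established.

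We resolve both questions. First, we prove that the chain is exponentially ergodic in Wasserstein distance, with no smallness condition on its parameters (Theorem 4.1). Second, we show that a sufficiently precise view of the last layer reveals the first (Theorem 4.2), so that priors of different depths are mutually singular (Corollary 4.3). The precisions in these two results match, and they yield the effective depth for $N$ measurements (Theorem 4.4).

Our proofs build on several earlier ideas. Coupling low frequencies exactly and high frequencies synchronously comes from the ergodic theory of stochastic PDEs [9, 14, 16]. Weak ergodicity is known to coexist with recoverability of the past for stochastic delay equations [10, 20]. Recovering a variance from quadratic variation is classical [1], as is debiasing a quadratic statistic by sample splitting [2]. The new points are the doubly exponential speed of the coupling and a multilayer reconstruction that shows this speed to be optimal.

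## 2. High-Level Overview of the Results

The model is the recursion

$$
\big(F(u_{n-1})-\Delta\big)^{\alpha/2}u_n=\tau(u_{n-1})\,\xi_n, \tag{1}
$$

where the $\xi_n$ are independent white noises in dimension $d$. Put

$$
\nu=\alpha-\frac d2,\qquad \gamma=\frac{2\alpha}{d}=1+\frac{2\nu}{d}.
$$

The Matérn choice is $\tau=\sigma F^{\nu/2}$. It makes $u_n$ locally a Matérn field of smoothness $\nu$ and length scale $F(u_{n-1})^{-1/2}$, with $\tau$ compensating for the effect of the length scale on the variance.

The exponent $\gamma$ has a simple informal explanation. Suppose that two copies of a layer differ by $\varepsilon$. The noises driving the next layers then differ by a multiplication operator of size $\varepsilon$. On the frequencies below $K$, this operator has Hilbert–Schmidt norm about $\varepsilon K^{d/2}$. These frequencies can therefore be coupled exactly when $K\ll\varepsilon^{-2/d}$, and they reveal the difference when $K\gg\varepsilon^{-2/d}$. At the critical $K$, the higher frequencies leave a discrepancy of $\varepsilon K^{-\nu}=\varepsilon^\gamma$. Thus

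> *a difference of size $\varepsilon$ in one layer becomes visible only at precision $\varepsilon^\gamma$ in the next.*

After $n$ layers the relevant precision is about $\exp(-\gamma^n)$, whereas $N$ measurements give a precision polynomial in $N$. Equating the two gives $n\approx\log\log N/\log\gamma$.

The harder direction is reconstruction. An estimate of one layer has to be squared in order to estimate the layer before it, and this turns its random error into a bias that would spoil the exponent. We avoid the bias by multiplying two different estimates at each stage, along a binary tree.

## 3. Background and Preliminaries

### Function Spaces

We work on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ with $d\le3$, and take $\alpha=2k$ for an integer $k\ge1$. We write $H^t$ for the $L^2$-Sobolev spaces and $C^r$ for the Hölder spaces, which for integer $r$ consist of the $r$ times continuously differentiable functions. Since $d\le3$, we have $H^2\subset C^0$ and $\nu>\alpha-2$. The state space is the separable Banach space $\mathcal X=C^{\alpha-2}$, normed so that $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal X}$. The projection onto the Fourier modes $|\ell|\le K$ is denoted by $\Pi_K$.

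If $B:L^2\to C^0$ is bounded and $(e_i)$ is an orthonormal basis, then $\sum_i|Be_i(x)|^2\le\|B\|^2$ for every $x$. Integrating over $x$ gives

$$
\|B\|_{\mathrm{HS}(L^2)}\le\|B\|_{L^2\to C^0}. \tag{2}
$$

### Gaussian Measures

For a white noise $\xi$ and a Hilbert–Schmidt operator $B$, let $B\xi=\sum_i\xi(e_i)Be_i$. We use three classical facts, all of which can be found in [3].

- *Feldman–Hájek theorem* [8, 11]. Let $B$ be injective, and let $U$ be bounded and invertible. The laws of $BU\xi$ and $B\xi$ are equivalent if $UU^*-I$ is Hilbert–Schmidt, and mutually singular otherwise.
- *Anderson's inequality.* Decreasing the covariance of a centered Gaussian measure does not decrease the measure of a closed symmetric convex set.
- A centered Gaussian measure on a separable Banach space gives positive mass to every ball about the origin.

### Deep Matérn Processes

Throughout, the *links* $F,\tau:\mathbb R\to(0,\infty)$ are smooth, bounded away from zero, and bounded together with each of their derivatives. For $u\in\mathcal X$, let $\tau_u$ be multiplication by $\tau(u(\cdot))$, and set

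$$
R_u=(F(u)-\Delta)^{-1},\qquad A_u=(F(u)-\Delta)^k,\qquad B_u=A_u^{-1}\tau_u.
$$

Recursion (1) means $u_n=B_{u_{n-1}}\xi_n$. By Lemmas 7.1 and 7.2, it defines a Markov chain on $\mathcal X$. We write $P(u,\cdot)$ for the law of $B_u\xi$ and $\mu_n$ for the law of $u_n$.

The lower bounds use one further assumption.

**(M)** The first layer is a deterministic smooth function $u_*$, and $|\tau'(t)|\ge\exp(-C(1+|t|)^C)$ for some $C$ and all $t$.

For example, (M) holds if $u_*$ is constant, $F(t)=F_-+(F_+-F_-)/(1+e^{-t})$ with $0<F_-<F_+$, and $\tau=\sigma F^{\nu/2}$. In that case $u_1$ is an ordinary stationary Matérn field.

We write $d_{\mathrm{TV}}$ for total variation distance, with values in $[0,1]$, and $W_1$ for the Wasserstein distance associated with $\|\cdot\|_{\mathcal X}$.

## 4. Forgetting and Recovering the First Layer: A Log-Log Law

Our first result establishes the infinite-depth limit.

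**Theorem 4.1.** *For every $\beta\in(1,\gamma)$ there is $c>0$ with the following property. Two chains $(u_n)$ and $(u_n')$ with arbitrary initial laws can be coupled, together with a random time $T$, so that $\mathbb E e^{cT}\le6$ and*

$$
\|u_n-u_n'\|_{\mathcal X}\le\exp(-\beta^{\,n-T})\qquad\text{for all }n\ge T.
$$

*The chain has a unique invariant law $\pi$. Moreover, $W_1(\mu_n,\pi)\le Ce^{-c'n}$ for $n\ge k$, with constants $C,c'>0$ independent of $\mu_0$.*

We also write $\mu_\infty=\pi$. For the converse, put

$$
\gamma_*=\max\{\gamma,2\}.
$$

Then $\gamma_*=\gamma$ in every case except $(\alpha,d)=(2,3)$.

**Theorem 4.2.** *Assume (M), and let $\beta>\gamma_*$. For integers $1\le n\le L$ there are maps $\Psi_{n,L}:L^\infty\to C^0$, each a continuous function of finitely many integrals of its argument, with the following property. If the chain starts from $u_0\sim\mu_i$, where $0\le i\le\infty$, then with probability tending to one as $L\to\infty$, uniformly in $n$ and $i$,*

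$$
\|\Psi_{n,L}(f)-u_0\|_\infty\le\frac1L\qquad\text{for every $f$ with }\ \|f-u_n\|_\infty\le\exp(-\beta^L).
$$

**Corollary 4.3.** *Under (M), the laws $\mu_0,\mu_1,\mu_2,\dots$ and $\pi$ are pairwise mutually singular.*

An entire sample path therefore determines the depth exactly. To describe what finitely many measurements determine, define

$$
D_N(n)=\sup_\Phi\ d_{\mathrm{TV}}(\Phi_\#\mu_n,\Phi_\#\pi),
$$

where $\Phi$ ranges over the continuous linear maps $\mathcal X\to\mathbb R^N$ and $\#$ denotes pushforward. This includes noiseless evaluation at any $N$ points.

**Theorem 4.4.** *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$.*

*(i) We have $D_N(n)\to0$ uniformly over all initial laws and all*

$$
n\ge(1+\varepsilon)\frac{\log\log N}{\log\gamma}.
$$

*(ii) Under (M), we have $D_N(n)\to1$ uniformly over*

$$
1\le n\le(1-\varepsilon)\frac{\log\log N}{\log\gamma_*}.
$$

*The limit in (ii) is already attained by evaluation on a regular grid of at most $N$ points, even after adding independent Gaussian noise of any fixed variance.*

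Outside the exceptional case, the effective depth is thus asymptotic to $\log\log N/\log(2\alpha/d)$, whichever tolerance in $(0,1)$ is used to define it. The constant does not depend on the links.

**Remark 4.5.** Part (i) also controls Bayesian prediction. Suppose that the data depend on $N$ values of the last layer through an arbitrary likelihood, and that we predict $N$ further values. The joint laws of data and targets under $\mu_n$ and $\pi$ are within $D_{2N}(n)$ of each other. Hence the total variation distance between the two posteriors has mean at most $2D_{2N}(n)$ under either model.

## 5. The Roles of the Noise Amplitude vs the Differential Operator

The previous layer enters (1) twice, through $F$ and through $\tau$. Only the second dependence is responsible for singularity and for the growth of the effective depth.

**Proposition 5.1.**

*(i) The laws $P(u,\cdot)$ and $P(u',\cdot)$ are equivalent if $\tau\circ u=\tau\circ u'$, and mutually singular otherwise.*

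*(ii) If $\tau$ is constant, then $d_{\mathrm{TV}}(\mu_n,\pi)\le Ce^{-cn}$ for every initial law.*

Part (ii) is the counterpart, for the operators $A_u$, of the ergodic theorem in [5]. Part (i) shows why the method of that paper cannot reach the Matérn model. If $\tau$ is injective, then any two distinct states have mutually singular transition laws, so no set with more than one point satisfies a minorization condition.

## 6. Discussion

The factor $F^{\nu/2}$ is introduced into the Matérn model to normalize its variance. Our results show that it also makes the hierarchy retain its first layer at every depth. Very little of this information is accessible: at the leading asymptotic order, one more detectable layer requires raising the sample size to the power $2\alpha/d$. Corollary 4.3 further shows that the Kullback–Leibler divergence between priors of different depths is infinite, so function-space variational objectives cannot compare them directly.

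Some questions remain. For $(\alpha,d)=(2,3)$, we only place the leading constant between $1/\log2$ and $1/\log(4/3)$. We do not treat non-smooth links, and the lower bound does not cover non-monotone ones. Finally, total variation concerns data that are typical under one of the two priors. Our results do not exclude a benefit of depth for a fixed target that is atypical under both.

## 7. Proofs of Main Results

Constants $C,c>0$ may change from line to line. They depend on the model and on exponents that have been fixed. For $u,u'\in\mathcal X$, put $M=1+\|u\|_{\mathcal X}+\|u'\|_{\mathcal X}$. In bounds that involve only $u$, one may take $u'=u$.

**Lemma 7.1.** *We have $\|R_u\|_{L^2\to H^2}\le C$. There is $C_0$, depending only on $\alpha$, such that for $0\le t\le\alpha$,*

$$
\begin{aligned}
\|A_u^{-1}\|_{H^{t-\alpha}\to H^t}&\le CM^{C_0},\\
\|(A_u-(-\Delta)^k)A_u^{-1}\|_{L^2\to C^0}&\le CM^{C_0},\\
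\|(A_{u'}-A_u)A_u^{-1}\|_{L^2\to C^0}&\le CM^{C_0}\|u-u'\|_{\mathcal X}.
\end{aligned}
$$

*Proof.* On $L^2$, the operator $R_u$ is self-adjoint with norm at most $1/\inf F$. It satisfies

$$
R_u=(1-\Delta)^{-1}\big[I+(1-F(u))R_u\big]. \tag{3}
$$

This gives the first assertion. Multiplication by $F(u)$ is bounded on $H^s$ for $s=0,2,\dots,\alpha-2$, with norm polynomial in $M$. Induction on $s$ in (3) therefore bounds $R_u:H^s\to H^{s+2}$ polynomially in $M$. Composing these bounds proves the estimate on $A_u^{-1}$ for $t=\alpha$. Duality gives $t=0$, and interpolation gives the remaining $t$.

By the Leibniz rule, $A_u-(-\Delta)^k$ is a differential operator of order at most $\alpha-2$. Its coefficients are polynomials in the derivatives of $F(u)$ of order at most $\alpha-2$. As elements of $C^0$, they are bounded, and Lipschitz in $u\in\mathcal X$, with constants polynomial in $M$. The last two estimates follow from $H^2\subset C^0$. ∎

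Multiplying out verifies the identity

$$
B_u=B_{u'}(I+E),\qquad E=\tau_{u'}^{-1}(\tau_u-\tau_{u'})+E^\circ,\qquad E^\circ=\tau_{u'}^{-1}(A_{u'}-A_u)A_u^{-1}\tau_u. \tag{4}
$$

By (2) and Lemma 7.1,

$$
\|E^\circ\|_{\mathrm{HS}}+\|E\|_{L^2\to L^2}\le CM^{C_0}\|u-u'\|_{\mathcal X}. \tag{5}
$$

**Lemma 7.2.**

*(a) If $0\le r<t-d/2$, then $(\mathbb E\|B\xi\|_{C^r}^m)^{1/m}\le C\sqrt m\,\|B\|_{L^2\to H^t}$ for all $m\ge1$.*

*(b) If $E$ is Hilbert–Schmidt on $L^2$, and $B$ is Hilbert–Schmidt from $L^2$ into any Hilbert space, then the laws of $B(I+E)\xi$ and $B\xi$ are within $5\|E\|_{\mathrm{HS}}$ in total variation.*

*(c) For all $\varepsilon,\rho>0$, the probability $\mathbb P(\|B\xi\|_{\mathcal X}\le\varepsilon)$ is bounded away from zero over the operators with $\|B\|_{L^2\to H^\alpha}\le\rho$.*

*Proof.* (a) Fix $r'\in(r,t-d/2)$. Since $H^{t-r'}\subset C^0$, the Gaussian field $(1-\Delta)^{r'/2}B\xi$ has variance at most $C\|B\|^2$ at every point. By Fubini's theorem, the $m$th moment of its $L^m$ norm is at most $(C\sqrt m\|B\|)^m$. Fix $m_0>\max\{2,d/(r'-r)\}$. By Sobolev embedding, its $L^{m_0}$ norm controls $\|B\xi\|_{C^r}$. This proves the claim for $m\ge m_0$, and hence for all $m$.

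(b) We may assume $\|E\|_{\mathrm{HS}}\le1/5$. The eigenvalues $g_i$ of $(I+E)(I+E)^*-I$ then satisfy $(\sum g_i^2)^{1/2}\le\frac{11}5\|E\|_{\mathrm{HS}}<\frac12$. The two laws are images, under a common map, of $\bigotimes N(0,1+g_i)$ and $\bigotimes N(0,1)$. The relative entropy of these products is $\frac12\sum(g_i-\log(1+g_i))\le\frac12\sum g_i^2$. Pinsker's inequality gives the claim.

(c) The covariance of $B\xi$ is dominated by that of $\rho(1-\Delta)^{-\alpha/2}\xi$, which lies in $\mathcal X$ by (a). Apply the last two Gaussian facts of Section 3. ∎

**Lemma 7.3.** *Let $r\in(\alpha-2,\nu)$ be a non-integer, and let $m\ge1$. Uniformly over initial laws,*

$$
\mathbb P(\|u_n\|_\infty>t)\le2e^{-ct^2}\quad(n\ge1),\qquad \mathbb E\|u_n\|_{C^r}^m\le C\quad(n\ge k).
$$

*If $u_0$ is a fixed smooth function, the second bound holds for all $n\ge0$, with a constant depending on $u_0$. If $\|u_0\|_{\mathcal X}\le1$, then $\mathbb E\|u_n\|_{\mathcal X}\le C$ for all $n\ge0$.*

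*Proof.* For $1\le i\le k$, put $g_{n,i}=R_{u_{n-1}}^i\tau_{u_{n-1}}\xi_n$, so that $g_{n,k}=u_n$. The operators applied to $\xi_n$ are uniformly bounded from $L^2$ to $H^2$. By Lemma 7.2(a), the $g_{n,i}$ have uniformly sub-Gaussian norms in $C^{r_0}$, where $r_0=r-\alpha+2\in(0,2-d/2)$. This proves the tail bound.

For non-integer $s>0$ and $i\ge2$, identity (3) and the Schauder estimate give

$$
\|g_{n,i}\|_{C^{s+2}}\le C\|g_{n,i-1}\|_{C^s}+C(1+\|u_{n-1}\|_{C^s})^C\|g_{n,i}\|_{C^s}.
$$

By Hölder's inequality and induction on $l$, every moment of $\|g_{n,i}\|_{C^{r_0+2l}}$ is bounded uniformly over $n,i\ge l+1$. Take $l=k-1$. If $u_0$ is smooth, the same induction works for all $n\ge1$.

The last assertion remains to be checked for $n<k$. It follows by iterating the bound $\mathbb E\|u_n\|_{\mathcal X}^m\le C\,\mathbb E(1+\|u_{n-1}\|_{\mathcal X})^{C_0m}$, which comes from Lemmas 7.1 and 7.2(a). ∎

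The next lemma is the source of the exponent $\gamma$.

**Lemma 7.4.** *Let $u,u'\in\mathcal X$, $K\ge1$ and $t\in(d/2,\alpha]$. There are jointly defined random elements $v\sim P(u,\cdot)$, $v'\sim P(u',\cdot)$ and $G$ such that*

$$
\mathbb P(v-v'\ne G)\le CK^{d/2}\|u-u'\|_\infty+CM^{C_0}\|u-u'\|_{\mathcal X},
$$

$$
\mathbb E\|G\|_\infty\le CM^{C_0}K^{t-\alpha}\|u-u'\|_\infty,\qquad \mathbb E\|G\|_{\mathcal X}\le CM^{C_0}\|u-u'\|_\infty.
$$

*Proof.* Set $v=B_u\xi$ and $G=A_{u'}^{-1}(I-\Pi_K)(\tau_u-\tau_{u'})\xi$. By (4),

$$
v-G=B_{u'}(I+E_K)\xi,\qquad E_K=\tau_{u'}^{-1}\Pi_K(\tau_u-\tau_{u'})+E^\circ.
$$

Since $\Pi_K$ has rank at most $CK^d$, we have $\|E_K\|_{\mathrm{HS}}\le CK^{d/2}\|u-u'\|_\infty+\|E^\circ\|_{\mathrm{HS}}$. Couple $v'$ maximally with $v-G$. The first estimate follows from Lemma 7.2(b) and (5).

Next, $\|I-\Pi_K\|_{L^2\to H^{t-\alpha}}\le CK^{t-\alpha}$. By Lemma 7.1, the operator defining $G$ therefore has norm at most $CM^{C_0}K^{t-\alpha}\|u-u'\|_\infty$ from $L^2$ to $H^t$. Apply Lemma 7.2(a), first with $r=0$, and then with $t=\alpha$ and $r=\alpha-2$. ∎

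Maximal couplings of Markov kernels on a Polish space can be chosen measurably in the starting points [12], so this construction can be iterated.

### Proof of Theorem 4.1

**Step 1: improving a close pair.** Since $\beta<1+2\nu/d$, we can choose $t>d/2$ close to $d/2$, and $\eta>0$ small, so that

$$
(C_0+1)\eta\le\frac1{2\beta},\qquad 1+\frac2d(1-\eta)(\alpha-t)-C_0\eta\ge\beta+\eta.
$$

Call a pair $(u,u')$ *$\varepsilon$-close* if

$$
\|u-u'\|_\infty\le\varepsilon,\qquad\|u-u'\|_{\mathcal X}\le\varepsilon^{1/(2\beta)},\qquad M\le\varepsilon^{-\eta}.
$$

For such a pair, apply Lemma 7.4 with $K=\varepsilon^{-2(1-\eta)/d}$. It gives

$$
\mathbb P(v-v'\ne G)\le C\varepsilon^\eta,\qquad\mathbb E\|G\|_\infty\le C\varepsilon^{\beta+\eta},\qquad\mathbb E\|G\|_{\mathcal X}\le C\varepsilon^{1/2+\eta}.
$$

By Markov's inequality, $(v,v')$ satisfies the first two conditions of $\varepsilon^\beta$-closeness except with probability $C\varepsilon^\eta$.

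**Step 2: iteration.** Fix a small $\varepsilon_0$ and put $\varepsilon_i=\varepsilon_0^{\beta^i}$. Run the chains independently until both have $\mathcal X$-norm at most $\varepsilon_0/2$. They are then $\varepsilon_0$-close, and an *attempt* begins. At step $i+1$ of the attempt, use the coupling of Step 1 with $\varepsilon=\varepsilon_i$. If the new pair is not $\varepsilon_{i+1}$-close, the attempt fails and we return to independent evolution. Each coordinate is a Markov chain with kernel $P$ relative to the joint filtration.

Condition on the past at the start of an attempt. By the last assertion of Lemma 7.3, the condition on $M$ is violated $i+1$ steps later with probability at most $C\varepsilon_{i+1}^\eta$. The attempt therefore fails at step $i+1$ with probability at most $C\varepsilon_i^\eta$, where $C$ does not depend on $\varepsilon_0$. Choose $\varepsilon_0\le e^{-2\beta}$ so small that

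$$
\sum_{i\ge0}Ce^{i+1}\varepsilon_i^\eta\le\frac12. \tag{6}
$$

During independent evolution, Lemmas 7.3, 7.1 and 7.2(c) show that any $k+1$ consecutive steps bring both chains into the required ball with probability bounded below, whatever their current states. Hence, for some $c\in(0,1]$, each waiting time $\theta$ satisfies $\mathbb E[e^{c\theta}\mid\text{past}]\le3/2$.

Let $T$ be the starting time of the attempt that never fails. It is finite almost surely by (6). Summing over the number $m$ of failed attempts, and using (6) again, gives

$$
\mathbb Ee^{cT}\le\sum_{m\ge0}(3/2)^{m+1}2^{-m}=6.
$$

For $n\ge T$, we have $\|u_n-u_n'\|_{\mathcal X}\le\varepsilon_{n-T}^{1/(2\beta)}\le\exp(-\beta^{n-T})$.

**Step 3: the invariant law.** For $n\ge k$, Lemma 7.3 and the Cauchy–Schwarz inequality give

$$
\mathbb E\|u_n-u_n'\|_{\mathcal X}\le\exp(-\beta^{n/2})+C\,\mathbb P(T>n/2)^{1/2}\le Ce^{-c'n}.
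$$

Starting the second chain from $\mu_m$, with $m$ arbitrary, shows that $(\mu_n)_{n\ge k}$ is Cauchy in $W_1$. Let $\pi$ be its limit. By (4), (5) and Lemma 7.2(a), the map $u\mapsto P(u,\cdot)$ is weakly continuous, so $\pi$ is invariant. Starting the second chain from an invariant law proves both uniqueness and the stated rate. ∎

### Proof of Theorem 4.2

Since $\beta>\gamma_*$ is arbitrary, it suffices to treat errors $\|f-u_n\|_\infty\le\exp(-L^3\beta^L)$. Observe that $\gamma_*=1+\nu/\min\{\nu,d/2\}$. We may therefore fix $a>0$ and a non-integer $r\in(\alpha-2,\nu)$ such that

$$
a<\min\{d/2,\ \beta a-\nu,\ 2r-\nu\}. \tag{7}
$$

In particular, $a<\min\{r,2\}$. Put $\delta=\beta-\gamma>0$, and for $0\le j\le n$ define

$$
\lambda_j=2^{-\lceil L^2\beta^j\rceil},\qquad h_j=2^{-L-1}\lambda_j,\qquad b_j=h_j^{1+\delta}.
$$

In this proof, $L$ is large and $x\lesssim y$ means $x\le e^{CL}y$. The notation $O(y)$ stands for a number, vector or function whose supremum norm is $\lesssim y$. Since $h_j\le2^{-L^2}$, a factor $e^{CL}$ is absorbed by any fixed positive power of $h_j$. The definitions give

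$$
\lambda_{j+1}\lesssim h_j^\beta,\qquad(\lambda_{j+1}/b_j)^{d/2}\lesssim h_j^\nu,\qquad h_j^{-\alpha}\lambda_{j+1}^{d/2}\lesssim h_j^{\delta d/2}. \tag{8}
$$

In particular, $\lambda_{j+1}/b_j\to0$ uniformly in $j$.

**Step 1: the estimator.** Let $p$ be a binary word of length $|p|=j<n$, and let $i(p)<2^L$ be the integer that it encodes, with $i(\varnothing)=0$. Let $\mathcal Q_p$ be the family of cubes

$$
x+\big(i(p)h_{j+1},\,(i(p)+1)h_{j+1}\big)\times(0,h_{j+1})^{d-1},\qquad x\in\lambda_{j+1}\mathbb Z^d/\mathbb Z^d.
$$

All cubes belonging to words of a given length are disjoint. Fix an even function $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\|\psi\|_2=1$. For a cube $Q$ with centre $x_Q$ and side $h$, put

$$
\psi_Q=h^{-d/2}\psi\big((\cdot-x_Q)/h\big),\qquad\chi_Q=(-\Delta)^k\psi_Q.
$$

Define $Y_pg=(\langle g,\chi_Q\rangle)_{Q\in\mathcal Q_p}$. By scaling and disjointness,

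$$
\|Y_p\|_{L^2\to\ell^2}\le Ch_{j+1}^{-\alpha},\qquad\|Y_p\|_{L^\infty\to\ell^\infty}\le Ch_{j+1}^{-\nu}. \tag{9}
$$

Fix a smooth even function $\omega$ on $\mathbb R^d$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $J_b$ be the Fourier multiplier with symbol $\omega(b\ell)$, and let $\kappa_b$ be its convolution kernel. We use the standard bound $\|g-J_bg\|_\infty\le Cb^r\|g\|_{C^r}$. For a vector $z$ indexed by $\mathcal Q_p$, define

$$
S_pz=\sum_{Q\in\mathcal Q_p}z_Qw_Q,\qquad w_Q=\lambda_{j+1}^d\,\kappa_{b_j}(\cdot-x_Q).
$$

The kernel $\kappa_b$ is a rescaled and periodized Schwartz function. Hence $\sum_Q|w_Q|\le C$, $\|w_Q\|_1\le C\lambda_{j+1}^d$ and $\|w_Q\|_\infty\le C(\lambda_{j+1}/b_j)^d$. With Schur's test and (8), these bounds give

$$
\|S_p\|_{\ell^\infty\to L^\infty}\le C,\qquad\|S_p\|_{\ell^2\to L^2}\le C\lambda_{j+1}^{d/2},\qquad\sup_x\Big(\sum_Qw_Q(x)^2\Big)^{1/2}\lesssim h_j^\nu. \tag{10}
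$$

Averaging over the centres $x_Q$ integrates trigonometric polynomials of degree below $1/\lambda_{j+1}$ exactly. Approximating $g$ by $J_{4\lambda_{j+1}}g$ therefore shows that

$$
\big\|S_p\big(g(x_Q)\big)_Q-J_{b_j}g\big\|_\infty\le C\lambda_{j+1}^r\|g\|_{C^r}. \tag{11}
$$

Let $\varphi$ be the inverse of $\tau^2$ on $\tau^2([-\log L,\log L])$, extended affinely to a $C^1$ function on $\mathbb R$. By (M), both $\|\varphi'\|_\infty$ and the Lipschitz constant of $\varphi'$ are $\lesssim1$.

Write $\odot$ for the entrywise product. Define estimates $\hat u_p$ of $u_{|p|}$ recursively by

$$
\hat u_p=f\quad(|p|=n),\qquad\hat u_p=\varphi\Big(S_p\big(Y_p\hat u_{p0}\odot Y_p\hat u_{p1}\big)\Big)\quad(|p|<n),
$$

and set $\Psi_{n,L}(f)=\hat u_\varnothing$.

**Step 2: typical layers.** By Lemma 7.3, with probability $1-o(1)$,

$$
\|u_j\|_\infty\le\log L,\qquad\|u_j\|_{C^r}\le L\qquad(0\le j\le n). \tag{12}
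$$

This is uniform over the allowed initial laws, because $u_j\sim\mu_{i+j}$. Put $s_j=\tau(u_j)^2$ and $\bar s_j=J_{b_j}s_j$. On the event (12), we have $\varphi(s_j)=u_j$, and both $s_j$ and $\varphi'(s_j)=1/(\tau^2)'(u_j)$ have $C^r$ norm $\lesssim1$.

Let $\mathcal F_j=\sigma(u_0,\xi_1,\dots,\xi_j)$. For $|p|=j<n$, define vectors indexed by $\mathcal Q_p$ by

$$
Z^p_Q=\xi_{j+1}(\tau_{u_j}\psi_Q),\qquad W^p_Q=(Z^p_Q)^2-\int s_j\psi_Q^2.
$$

Given $\mathcal F_j$, the variables $Z_Q^p$, over all words of length $j$ and all their cubes, are independent centered Gaussians with variances $\int s_j\psi_Q^2\le C$.

The difference $\langle u_{j+1},\chi_Q\rangle-Z_Q^p$ is also conditionally centered Gaussian. Its standard deviation is the norm of the functional

$$
g\mapsto\big\langle((-\Delta)^k-A_{u_j})A_{u_j}^{-1}\tau_{u_j}g,\ \psi_Q\big\rangle
$$

on $L^2$. By Lemma 7.1 and $\|\psi_Q\|_1\le h_{j+1}^{d/2}$, this norm is at most $C(1+\|u_j\|_{\mathcal X})^{C_0}h_{j+1}^{d/2}$.

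There are at most $\exp(CL^2\beta^L)$ cubes in all. Put $\Lambda=\beta^{2L}$, so that $\Lambda\lesssim1$. By a union bound and (12), with probability $1-o(1)$ every word $p$ with $|p|=j<n$ satisfies

$$
\|Z^p\|_\infty\le\Lambda,\qquad Y_pu_{j+1}=Z^p+O(h_{j+1}^{d/2}). \tag{13}
$$

**Step 3: the random error.** For a word $q$ with parent $p$ and length $1\le j<n$, define the $\mathcal F_j$-measurable matrix

$$
\Gamma_q=Y_p\,\varphi'(\bar s_j)\,S_q,
$$

whose middle factor acts by multiplication. By (8)–(10), its $\ell^2$ operator norm satisfies, deterministically,

$$
\|\Gamma_q\|\lesssim h_j^{\delta d/2}. \tag{14}
$$

Starting from $U^q=0$ for $|q|=n$, define recursively

$$
V^p=W^p+Z^p\odot(U^{p0}+U^{p1})+U^{p0}\odot U^{p1},\qquad U^p=\Gamma_pV^p\quad(p\ne\varnothing). \tag{15}
$$

These vectors do not depend on $f$. We claim that, with probability $1-o(1)$, all of them satisfy

$$
\|U^p\|_\infty\le1,\qquad\|S_pV^p\|_\infty\lesssim h_{|p|}^\nu. \tag{16}
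$$

Order the words of length less than $n$ by length, and then lexicographically. Denote this order by $\prec$. Let $\mathcal G_q$ be generated by $\mathcal F_{|q|}$ and the vectors $Z^{q'}$ with $q'\prec q$. These $\sigma$-fields increase along $\prec$. Given $\mathcal G_q$, the entries of $W^q$ are independent, centered and uniformly sub-exponential. Bernstein's inequality therefore gives

$$
\mathbb P\big(|z\cdot W^q|>\Lambda\|z\|_2\big)\le2e^{-c\Lambda}\qquad\text{for every $\mathcal G_q$-measurable vector }z. \tag{17}
$$

Write $q\sqsupseteq p$ if $|q|<n$ and $p$ is a prefix of $q$. We show by downward induction on $|p|$ that

$$
V^p=\sum_{q\sqsupseteq p}\Theta^{p,q}W^q,\qquad\text{where each matrix $\Theta^{p,q}$ is $\mathcal G_q$-measurable.} \tag{18}
$$

Insert the expansions for the two children into (15). Each term of $U^{p0}\odot U^{p1}$ involves one descendant of $p0$ and one of $p1$. These are distinct words, and we assign the term to the later one. This gives $\Theta^{p,p}=I$ and, for $q\sqsupseteq p0$,

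$$
\Theta^{p,q}=\operatorname{diag}\Big(Z^p+\sum_{q'\sqsupseteq p1,\ q'\prec q}\Gamma_{p1}\Theta^{p1,q'}W^{q'}\Big)\,\Gamma_{p0}\Theta^{p0,q}, \tag{19}
$$

with the symmetric formula for $q\sqsupseteq p1$. Every factor in (19) is $\mathcal G_q$-measurable, which proves (18).

Apply (17) to each row of each matrix $\Gamma_p\Theta^{p,q}$. Apply it also to each vector $(\Theta^{p,q})^\top(w_Q(x))_{Q\in\mathcal Q_p}$, with $x$ in the lattice of spacing $\lambda_{|p|+1}$. There are at most $\exp(CL^2\beta^L)$ such vectors $z$. Hence, with probability $1-o(1)$, all of them satisfy $|z\cdot W^q|\le\Lambda\|z\|_2$. We work on this event and on (13).

We now show that $\|\Theta^{p,q}\|\le1$, again by downward induction. Suppose that this holds for the children of $p$. The sum inside (19) has at most $2^L$ terms, so its supremum norm is at most $2^L\Lambda\|\Gamma_{p1}\|\le1$ by (14). Thus $\|\Theta^{p,q}\|\le(\Lambda+1)\|\Gamma_{p0}\|\le1$, and symmetrically for the other child.

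It follows that $\|U^p\|_\infty\le2^L\Lambda\|\Gamma_p\|\le1$. By (10), it also follows that $|S_pV^p|\lesssim h_{|p|}^\nu$ on the lattice. The function $S_pV^p$ is a trigonometric polynomial of degree at most $2/b_{|p|}$, so its gradient is at most $C/b_{|p|}$ times its supremum norm. As the lattice spacing is $o(b_{|p|})$, that norm is at most twice the maximum modulus on the lattice. This proves (16).

**Step 4: the remaining error.** Work on the event where (12), (13) and (16) hold, and take any $f$ with $\|f-u_n\|_\infty\le\exp(-L^3\beta^L)$. We prove by downward induction that every word $q$ of length $j\ge1$, with parent $p$, satisfies

$$
\|Y_p\hat u_q-Z^p-U^q\|_\infty\le h_j^a. \tag{20}
$$

For $j=n$, this follows from (9), (13), the bound on $f-u_n$, and $a<d/2$.

Now let $0\le j=|q|<n$, and suppose that (20) holds for the children of $q$. Since $\psi^2$ is even, $\int s_j\psi_Q^2=s_j(x_Q)+O(h_{j+1}^{\min\{r,2\}})$ for $Q\in\mathcal Q_q$. By (13), (15) and (16),

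$$
Y_q\hat u_{q0}\odot Y_q\hat u_{q1}=\big(s_j(x_Q)\big)_Q+V^q+O(h_{j+1}^a).
$$

By (8), (10) and (11), applying $S_q$ gives $\bar s_j+S_qV^q+O(h_j^{\beta a})$. Taylor's formula and (16) then yield

$$
\hat u_q=\varphi(\bar s_j)+\varphi'(\bar s_j)S_qV^q+O\big(h_j^{\beta a}+h_j^{2\nu}\big). \tag{21}
$$

To compare $\varphi(\bar s_j)$ with $u_j$, expand $\varphi$ about $s_j$, and replace $\varphi'(s_j)$ by $J_{4b_j}[\varphi'(s_j)]$. Each operation costs $O(b_j^{2r})$, so

$$
\varphi(\bar s_j)=u_j+\zeta_j+O(b_j^{2r}),\qquad\zeta_j=J_{4b_j}[\varphi'(s_j)]\cdot(\bar s_j-s_j)=O(b_j^r). \tag{22}
$$

The first factor of $\zeta_j$ has frequencies at most $1/(2b_j)$, and the second has frequencies above $1/b_j$. Hence $\zeta_j$ has no frequencies below $1/(2b_j)$. For a cube $Q$ of side $h_j$ and any fixed integer $m$, it follows that

$$
|\langle\zeta_j,\chi_Q\rangle|\le Cb_j^m\|\zeta_j\|_2\|\chi_Q\|_{H^m}\lesssim h_j^{\delta m-\alpha}.
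$$

Choose $m$ with $\delta m-\alpha\ge d/2$. If $j\ge1$, apply $Y_p$ to (21). Using (9), (13), (22) and the definition of $U^q$, we obtain

$$
Y_p\hat u_q=Z^p+U^q+O\big(h_j^{d/2}+h_j^{\beta a-\nu}+h_j^{2r-\nu}\big).
$$

All three exponents exceed $a$ by (7), and the implied constants do not depend on $j$. This proves (20) for large $L$.

Finally, take $q=\varnothing$ in (21) and (22). With (16), they give $\|\hat u_\varnothing-u_0\|_\infty\lesssim h_0^r$, which is below $1/L$ for large $L$. ∎

### Proof of Corollary 4.3

Each $P(u,\cdot)$ is a nondegenerate Gaussian law, so $\mu_i$ has no atoms for $1\le i\le\infty$. This settles the pairs that involve $\mu_0=\delta_{u_*}$.

Let $1\le n<m\le\infty$, and consider the event

$$
\|\Psi_{n,L}(f)-u_*\|_\infty\le1/L. \tag{23}
$$

By Theorem 4.2, its probability under $f\sim\mu_n$ tends to one as $L\to\infty$. A draw from $\mu_m$ is the $n$th state of a chain started from $\mu_{m-n}$. Under $f\sim\mu_m$, the probability of (23) is therefore at most

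$$
\mu_{m-n}\{u:\|u-u_*\|_\infty\le2/L\}+o(1),
$$

which tends to zero. Thus $d_{\mathrm{TV}}(\mu_n,\mu_m)=1$. ∎

### Proof of Theorem 4.4

(i) Fix $\Phi$ and $u,u'\in\mathcal X$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $(\ker\Phi B_{u'})^\perp$, which has rank at most $N$. By (4), $\Phi B_u=\Phi B_{u'}(I+\Pi E)$. Lemma 7.2(b) and (5) give

$$
d_{\mathrm{TV}}\big(\Phi_\#P(u,\cdot),\Phi_\#P(u',\cdot)\big)\le C\sqrt N\,M^{C_0}\|u-u'\|_{\mathcal X}.
$$

Average over the coupling of Theorem 4.1 at time $n-1$, with the second chain stationary. By Lemma 7.3, for $n>\max\{m,k\}$,

$$
D_N(n)\le6e^{-cm}+C\sqrt N\exp(-\beta^{\,n-1-m}). \tag{24}
$$

Put $\ell_N=\log\log N/\log\gamma$. Choose $\beta<\gamma$ with $\beta^{1+\varepsilon/2}\ge\gamma$, and let $m=\lfloor\varepsilon\ell_N/2\rfloor-1$. If $n\ge(1+\varepsilon)\ell_N$, then $\beta^{n-1-m}\ge\log N$. The right-hand side of (24) is then at most $6e^{-cm}+CN^{-1/2}$, which tends to zero.

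(ii) Observe the field, with or without noise, on the grid with $\lfloor N^{1/d}\rfloor$ points per axis. Partition the torus into $\lfloor N^{1/(2d)}\rfloor^d$ equal cubes, and let $f$ equal the average of the observations on each cube. Every cube contains at least $c\sqrt N$ grid points.

Since $\nu\ge1/2$, Lemma 7.3 bounds the mean $C^{1/4}$ norm of the field uniformly over all depths. Together with a Gaussian union bound for the noise, this shows that $f$ is within $N^{-1/(10d)}$ of the field in supremum norm, with probability $1-o(1)$ uniformly over all depths.

Let $L=\lfloor(1-\varepsilon)\log\log N/\log\gamma_*\rfloor$, and choose $\beta>\gamma_*$ with $\beta^{1-\varepsilon}<\gamma_*$. Then $\beta^L=o(\log N)$, so $N^{-1/(10d)}\le\exp(-\beta^L)$ for large $N$. By Theorem 4.2, uniformly over $1\le n\le L$, the event (23) has probability $1-o(1)$ when the field has law $\mu_n$. When the field has law $\pi$, its probability is at most $\pi\{u:\|u-u_*\|_\infty\le2/L\}+o(1)=o(1)$. ∎

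### Proof of Proposition 5.1

(i) We use the non-compactness argument by which Santoro, Waghmare and Panaretos [19] prove singularity of Gaussian kernel embeddings. Both $B_u$ and $B_{u'}$ are isomorphisms from $L^2$ onto $H^\alpha$, so $I+E$ is invertible. By (4) and (5), the operator $(I+E)(I+E)^*-I$ differs by a Hilbert–Schmidt operator from multiplication by $\tau(u)^2/\tau(u')^2-1$. On a non-atomic measure space, a multiplication operator is compact only if it vanishes. The Feldman–Hájek theorem gives the claim.

(ii) If $\tau$ is constant, then $E=E^\circ$. Lemma 7.2(b) and (5) give $d_{\mathrm{TV}}(P(u,\cdot),P(u',\cdot))\le CM^{C_0}\|u-u'\|_{\mathcal X}$. The argument for (24) now bounds $d_{\mathrm{TV}}(\mu_n,\pi)$ itself, without the factor $\sqrt N$. Take $m=\lfloor n/2\rfloor$. ∎

**Remark 7.5.** The results also hold on the cube $[0,\frac12]^d$ with Neumann boundary conditions. Extend the fields and the noise to $\mathbb T^d$ by even reflection in each coordinate. The operators in Lemmas 7.1–7.4 preserve the even subspace, so those lemmas apply there. Each cube in the proof of Theorem 4.2 lies in $x+(0,\lambda_j/2)^d$ for a lattice point $x$. Its other mirror images therefore meet no cube of the same level, and the variables $Z_Q^p$ keep the same conditional law.
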